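\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Two Diagonals: A Simple Proof That\\ Shift Preconditions Graph Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting the mean over the nodes of a graph narrows the spectrum of the aggregation in a Graph Neural Network (GNN). The main theorem behind GraphNorm makes this precise: apart from one zero, the new singular values interlace the old ones, and a tie requires a right singular vector of mean zero. In this paper, we prove the whole theorem from a single inequality. Two consecutive singular vectors, scaled to have mean one, span a rectangle. Its diagonals have equal length, but the shift fixes one and shortens the other. This places a new singular value strictly between the two old ones, and so gives the lower bound, the upper bound and the condition for ties together. Singular vectors of mean zero are unaffected by the shift and are set aside. The only theorem assumed is that a real symmetric matrix has an orthonormal eigenbasis.
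\end{abstract}

\section{Introduction}
\label{sec:intro}

Normalization layers are widely used to speed up the training of GNNs. In the work that introduced GraphNorm, \citet{cai} attribute part of this effect to the \emph{shift}, which subtracts from each feature its mean over the graph. The shift replaces the aggregation matrix $Q$ by $QN$, where $N$ is the centering matrix. Their Theorem~3.1 states that the singular values of $QN$ interlace those of $Q$, and gives a necessary condition for a tie. Both parts matter, since their comparison of convergence rates needs strict inequalities.

Their proof changes basis, quotes Cauchy's interlace theorem together with its equality case, and translates that case back to singular vectors. The reason for the interlacing stays inside the quoted theorem. This leads us to ask: \textit{Is there one elementary property of the shift that explains both the interlacing and its ties?}

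We show that there is: centering shortens every vector whose mean is not zero. First, we set aside the singular vectors of mean zero, which contribute the same values to both spectra. Second, for each consecutive pair $u,v$ of the remaining ones, scaled to have mean one, we test the shifted matrix on $v-u$. One line shows that the open gap between their singular values contains a singular value of $QN$. There are as many gaps as values to place, so nothing more needs to be estimated.

\subsection{Related Work}
\label{sec:related}

Cauchy's theorem has many proofs. The usual one goes through the Courant--Fischer principle; see \citet{garcia} for a recent account. The simplest earlier proof that we know dispenses with that principle and intersects spans of eigenvectors directly \citep{ikebe,haemers}. The version of Haemers also covers equality. Other proofs locate the roots of a characteristic polynomial or a secular function \citep{golub,hwang}, as \citet{brachtendorf} does for rank-one updates. \citet{fisk} gives a two-sentence deduction from a criterion for interlacing polynomials that goes back to Hermite, and \citet{zheng} use Sylvester's law of inertia. Section~\ref{sec:compare} compares these routes with ours.

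Our tools are classical. Lemma~\ref{lem:residual} is the residual bound associated with Krylov, Bogoliubov and Weinstein \citep[see][Chapter~4]{parlett}. Setting aside unaffected eigenvectors is the standard deflation step \citep{bunch}. The closest idea comes from the theory of finite-rank perturbations, where one counts eigenvalues in a spectral gap by estimating norms after translating the operator by the midpoint of the gap \citep[see][Chapter~9]{birman}. Our contribution is the explicit test vector $v-u$, with the observation that one strict inequality for it yields the entire theorem. We have not seen this proof elsewhere, although the literature on Cauchy's theorem is too large to rule that out. We claim no novelty for the statement.

\section{Preliminaries}
\label{sec:prelim}

We first fix notation. The graph has $n\ge2$ nodes, $\one\in\R^n$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean norm. The mean of $x\in\R^n$ is $\one^\top x/n$.

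{\bf Aggregation.} A GNN layer aggregates over neighbors by multiplying its feature matrix on the right by some $Q\in\R^{n\times n}$. We allow any real $Q$. Its singular values are the nonnegative square roots of the eigenvalues of $C=Q^\top Q$, and its right singular vectors are the unit eigenvectors of $C$. All values are listed with multiplicity.

{\bf Shift.} The matrix $N=I_n-\frac1n\one\one^\top$ is the orthogonal projection onto the hyperplane $H$ of vectors of mean zero. Thus $Nx=x$ for $x\in H$, and $\norm{Nx}<\norm{x}$ for $x\notin H$.

\section{Understanding the Spectrum of Shifted Aggregation}
\label{sec:main}

In this section, we state the theorem and describe the picture behind it. We then compare the argument with earlier ones.

\subsection{Shift Interlaces the Singular Values}

The following is Theorem~3.1 of \citet{cai}. They state the ``only if'' half of the last sentence. We include the converse because it takes no additional idea.

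\begin{theorem}[Interlacing under the Shift]
\label{thm:main}
Let $Q\in\R^{n\times n}$ have singular values $\lambda_1\le\cdots\le\lambda_n$. The singular values of $QN$ consist of $\mu_n=0$ and numbers $\mu_1\le\cdots\le\mu_{n-1}$ with
\begin{align}
\label{eq:chain}
\lambda_1\le\mu_1\le\lambda_2\le\cdots\le\lambda_{n-1}\le\mu_{n-1}\le\lambda_n.
\end{align}
Moreover, $\lambda_i$ equals one of its neighbors $\mu_{i-1},\mu_i$ in this chain\footnote{The value $\mu_n$ is not part of the chain. If $\lambda_n=\mu_n$, then $Q=0$, and every unit vector in $H$ is a right singular vector, so this tie also has the stated consequence.} if and only if $Q$ has a right singular vector $\alpha_i$ for $\lambda_i$ with $\one^\top\alpha_i=0$.
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. For the picture, take orthogonal eigenvectors $u,v$ of $C$, each of mean one, with eigenvalues $c-r<c+r$. Then
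\[
(C-cI)(v-u)=r(v+u).
\]
Up to the factor $r$, the matrix $C-cI$ carries one diagonal of the rectangle on $u,v$ to the other. The first diagonal has mean zero. The second has mean two, so the shift shortens it. After the shift, the stretch factor of $v-u$ is therefore less than $r$, and this forces an eigenvalue at distance less than $r$ from $c$.

\begin{example}[A Path on Three Nodes]
Let $Q=A+I_3$, where $A$ is the adjacency matrix of the path. The eigenvector $(1,0,-1)^\top$ of $C$ has mean zero, so its singular value $1$ survives the shift. The other two eigenvalues of $C$ are $3\pm2\sqrt2$. Their gap receives the eigenvalue $1/3$ of $NCN$, with eigenvector $(1,-2,1)^\top$. Eq.~\eqref{eq:chain} reads $\sqrt2-1<1/\sqrt3<1=1<\sqrt2+1$.
\end{example}

\subsection{One Inequality Gives Both Bounds and the Ties}
\label{sec:compare}

Table~\ref{tab:compare} lists what each route uses beyond the spectral theorem.

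\begin{table}[ht]
\centering
\small
\caption{{\bf Ingredients} of proofs of interlacing.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.24\textwidth}p{0.42\textwidth}p{0.26\textwidth}@{}}
\toprule
Route & Inequalities & Condition for ties\\
\midrule
\citet{cai} & Cauchy's theorem, quoted; block reduction & Quoted, then translated\\
Min--max & Courant--Fischer, applied twice & Further argument\\
Subspace intersection & Intersection of spectral subspaces; two Rayleigh bounds; mirrored argument & Equality case of the Rayleigh bound\\
Secular function & Secular identity; sign analysis; intermediate value theorem; deflation & From the same argument\\
\citet{fisk} & Hermite's criterion, quoted; determinants & Not treated\\
\citet{zheng} & Schur complement; law of inertia; treatment of singular blocks & Not treated\\
\midrule
This paper & One norm inequality; deflation & From the same argument\\
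\bottomrule
\end{tabular}
\end{table}

The relevant benchmark is subspace intersection, which is also short. It orders an eigenbasis of each operator and shows, by dimension, that the span of an initial segment of one meets the span of a final segment of the other. It then bounds the Rayleigh quotient of a common vector from above and from below. This gives $\lambda_i\le\mu_i$. A mirrored argument gives $\mu_i\le\lambda_{i+1}$, and the ties are found by examining when the Rayleigh bounds are attained.

Our proof replaces these steps by Eq.~\eqref{eq:key}. The test vector is written down explicitly from two eigenvectors of a single matrix. Measuring from the midpoint treats both ends of a gap at once. The inequality is strict, so it has no equality case to examine. The one step we need that subspace intersection does not is deflation. That step involves no estimate, and it shows exactly where the ties come from.

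\section{Conclusion and Future Work}

In this paper, we derived the preconditioning theorem of \citet{cai}, including its condition for ties, from the equal length of the diagonals of a rectangle. The proof covers every real $Q$, including singular matrices and repeated singular values, and uses no limits, determinants or variational principle.

The argument relies on $N$ being an orthogonal projection. The learnable shift in GraphNorm subtracts an adjustable multiple of the mean and in general is not a projection. It would be useful to have an equally direct account of its spectrum.

\begin{thebibliography}{99}

\bibitem[Birman and Solomjak(1987)]{birman}
M.~S. Birman and M.~Z. Solomjak.
\emph{Spectral Theory of Self-Adjoint Operators in Hilbert Space}. Reidel, 1987.

\bibitem[Brachtendorf(2026)]{brachtendorf}
H.~G. Brachtendorf.
The impact of the Cauchy interlace theorem on the convergence of the RLS algorithm. arXiv:2609.21372, 2026.

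\bibitem[Bunch et~al.(1978)]{bunch}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen.
Rank-one modification of the symmetric eigenproblem. \emph{Numerische Mathematik}, 31:31--48, 1978.

\bibitem[Cai et~al.(2021)]{cai}
T.~Cai, S.~Luo, K.~Xu, D.~He, T.-Y. Liu, and L.~Wang.
GraphNorm: A principled approach to accelerating graph neural network training. In \emph{ICML}, 2021. arXiv:2009.03294.

\bibitem[Fisk(2005)]{fisk}
S.~Fisk.
A very short proof of Cauchy's interlace theorem for eigenvalues of Hermitian matrices. \emph{American Mathematical Monthly}, 112:118, 2005. arXiv:math/0502408.

\bibitem[Garcia et~al.(2026)]{garcia}
S.~R. Garcia, J.~Mashreghi, M.~Ptak, and W.~T. Ross.
Unitarily invariant norms. arXiv:2609.02837, 2026.

\bibitem[Golub(1973)]{golub}
G.~H. Golub.
Some modified matrix eigenvalue problems. \emph{SIAM Review}, 15:318--334, 1973.

\bibitem[Haemers(1995)]{haemers}
W.~H. Haemers.
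Interlacing eigenvalues and graphs. \emph{Linear Algebra and its Applications}, 226--228:593--616, 1995.

\bibitem[Hwang(2004)]{hwang}
S.-G. Hwang.
Cauchy's interlace theorem for eigenvalues of Hermitian matrices. \emph{American Mathematical Monthly}, 111:157--159, 2004.

\bibitem[Ikebe et~al.(1987)]{ikebe}
Y.~Ikebe, T.~Inagaki, and S.~Miyamoto.
The monotonicity theorem, Cauchy's interlace theorem, and the Courant--Fischer theorem. \emph{American Mathematical Monthly}, 94:352--354, 1987.

\bibitem[Parlett(1998)]{parlett}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.

\bibitem[Zheng et~al.(2019)]{zheng}
S.-N. Zheng, X.~Chen, L.~L. Liu, and Y.~Wang.
Inertia indices and eigenvalue inequalities for Hermitian matrices. arXiv:1910.01966, 2019.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We start with an immediate consequence of the spectral theorem.

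\begin{lemma}[Residual Bound]
\label{lem:residual}
If a symmetric operator $B$ on a Euclidean space satisfies $\norm{(B-cI)x}<r\norm{x}$ for some $x$, then it has an eigenvalue in $(c-r,c+r)$.
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis with eigenvalues $b_k$, we have $\sum_k(b_k-c)^2x_k^2<\sum_k r^2x_k^2$. So $|b_k-c|<r$ for some $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The symmetric matrix $(QN)^\top QN=NCN$ annihilates $\one$, which gives $\mu_n=0$. Let $B$ be its restriction to $H$. Then $B$ has eigenvalues $\mu_1^2,\dots,\mu_{n-1}^2$, while $C$ has eigenvalues $\lambda_1^2,\dots,\lambda_n^2$.

\medskip\noindent{\bf The common part.}
Let $Z$ be the span of the eigenvectors of $C$ that lie in $H$, and let $V=Z^\perp$. The operators $C$ and $B$ agree on $Z$ and preserve it. Being symmetric, they preserve $V$ and $V\cap H$, respectively. Put $m=\dim V$. Since $\one\in V$, we have $\dim(V\cap H)=m-1$. By construction, $V\cap H$ contains no eigenvector of $C$.

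\medskip\noindent{\bf The gaps.}
Take an orthogonal eigenbasis of $C|_V$, ordered by eigenvalue. None of its vectors lies in $H$, so we may scale each to have mean one. Let $u,v$ be consecutive, with eigenvalues $c-r\le c+r$. The nonzero vector $v-u$ lies in $V\cap H$, so it is not an eigenvector of $C$, and hence $r>0$. On $H$ we have $B-cI=N(C-cI)$. Since $v+u\notin H$ and $u\perp v$,
\begin{align}
\label{eq:key}
\boxed{\ \norm{(B-cI)(v-u)}=r\norm{N(v+u)}<r\norm{v+u}=r\norm{v-u}.\ }
\end{align}
By Lemma~\ref{lem:residual}, $B|_{V\cap H}$ has an eigenvalue in $(c-r,c+r)$. There are $m-1$ such gaps, pairwise disjoint, and only $m-1$ eigenvalues. Hence the eigenvalues of $B|_{V\cap H}$ strictly interlace those of $C|_V$.

\medskip\noindent{\bf The full lists.}
The spectra of $C$ and $B$ arise by adding the eigenvalues of $C|_Z$ to both of these lists. Each addition inserts two adjacent equal entries into the sorted chain, one for each list, so the chain still alternates. Taking square roots gives Eq.~\eqref{eq:chain}. The two lists were disjoint before the additions. Thus $\lambda_i^2$ belongs to both exactly when it is an eigenvalue of $C|_Z$, that is, exactly when $Q$ has a right singular vector for $\lambda_i$ in $H$. By Eq.~\eqref{eq:chain}, $\lambda_i$ occurs among $\mu_1,\dots,\mu_{n-1}$ exactly when it equals a neighbor in the chain.
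\end{proof}

\end{document}
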